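# ON THE BEST APPROXIMATION OF BANDWIDTH ESTIMATES BY SUMS OF EXPONENTIAL VARIABLES

Claude

*Autonomous unpublished manuscript*

Chiu (1990) approximated the bandwidth selected by Mallows' criterion by a shifted weighted sum of independent exponential variables. We ask how small the Kolmogorov error of such an approximation can be when the shift and the weights are free. The setting is a circular design with $T$ points, a regression function with a Lipschitz derivative, and i.i.d. noise with known variance and all moments. The kernel is a smooth, rapidly decreasing symmetric density, positive at the origin, and the search is over bandwidths of the optimal order. The original weights leave an error of order at least $T^{-1/10}$, which is no gain in order over the normal distribution. The best weights give an error smaller than every power of $1/T$ if and only if the Fourier transform of the kernel is monotone on the half-line, as it is for the Gaussian kernel. For every other kernel there is a polynomial lower bound, valid for all weighted sums of independent chi-squared variables. For each positive integer $d$ we construct a kernel whose best rate is exactly $T^{-d/5}$.

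*Key words and phrases.* Bandwidth selection, Mallows' criterion, chi-squared approximation, gamma convolution, Hankel matrix, Pick function.

## 1. Introduction.

Suppose that we observe

$$Y(t)=m(x_t)+\varepsilon(t),\qquad x_t=t/T,\quad t=0,\dots,T-1,$$

where the errors are independent with mean zero and variance $\sigma^2$. As in Chiu (1990), the series is extended periodically and $m$ is estimated by

$$\hat m_\beta(x)=(T\beta)^{-1}\sum_{t=-\infty}^{\infty}w\{(x_t-x)/\beta\}Y(t),$$

where $w$ is a symmetric probability density. The bandwidth is chosen by the criterion of Mallows (1973).

The selected bandwidth $\hat\beta$ is asymptotically normal [Rice (1984); Härdle, Hall and Marron (1988)], but its distribution is visibly skewed at ordinary sample sizes. Chiu (1990) wrote the criterion in terms of the periodogram and linearized the equation for its minimizer. This replaces $\hat\beta$ by a shifted weighted sum of independent exponential variables, which he replaced in turn by a chi-squared variable. The fit in his simulations was much better than the normal fit. His theorem, however, compares only limiting cumulants and gives no rate.

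Later work bears on parts of this scheme. Efron (2001) studied the erratic behavior of Mallows' criterion geometrically. Saddlepoint methods apply to roots of estimating equations [Daniels (1983)], including quadratic ones [Paige, Trindade and Fernando (2009)]. Bailly, Rapin, Swan and von Sachs (2026) bound the error made in replacing a sum of gamma variables by a single one. We know of no result on how close the bandwidth itself can be to a sum of this kind, and that is the question considered here.

For sums of independent variables, a chi-squared approximation gains one order over the normal by matching the skewness [Hall (1983)]. Further gains require inequalities among the higher cumulants, and a nonlinear statistic has no evident reason to satisfy all of them. We show that, for smooth kernels, the limiting cumulants of $\hat\beta$ satisfy all of them exactly when the kernel has a monotone Fourier transform. In that case the form proposed by Chiu is correct to every polynomial order, although his weights are not. Otherwise no choice of weights can pass a certain power of $T$.

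The link between gamma convolutions and Pick functions is classical [Bondesson (1992)]. Padé approximation and Gaussian quadrature have been used to fit finite gamma convolutions to laws already known to be limits of such convolutions [Furman, Kuznetsov and Miles (2021); Clark (2026)]. We borrow that device. The main work is to decide when it applies to $\hat\beta$, and to prove lower bounds when it does not.

## 2. Accuracy of the approximations.

Put $\rho=\int w^2$ and $\mu_2=\int x^2w(x)\,dx$. The asymptotically optimal bandwidth $\beta_0$ is given by

$$\beta_0^5=\sigma^2\rho\Big/\Big\{T\mu_2^2\int_0^1 m''(x)^2\,dx\Big\}.$$

Fix $0<\theta_-<1<\theta_+<\infty$, and let $\hat\beta$ minimize

$$\hat R_T(\beta)=\sum_{t=0}^{T-1}\{Y(t)-\hat m_\beta(x_t)\}^2-T\sigma^2+2\sigma^2w(0)/\beta$$

over $[\theta_-\beta_0,\theta_+\beta_0]$. Write $\mathcal D(U,V)=\sup_x|P(U\le x)-P(V\le x)|$, and define

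$$\Delta_T=\inf\mathcal D\Big(\hat\beta,\ c+\sum_{j=1}^Jb_jE_j\Big).$$

Here the $E_j$ are independent standard exponential variables, and the infimum is over all $J$ and all real $c,b_1,\dots,b_J$. Let $\Delta_T^*\le\Delta_T$ be the infimum when the $E_j$ may be independent gamma variables with arbitrary shapes. By Pólya's theorem, a lower bound for $\Delta_T^*$ also applies to continuous weak limits of such sums. It therefore covers infinite sums and sums with a normal component.

Let $W(u)=\int w(x)e^{-2\pi iux}\,dx$, and put

$$a(u)=-4\rho^{-1}uW'(u)\{1-W(u)\},\qquad A_p=\int_0^\infty a(u)^p\,du.$$

Integration by parts gives $A_1=2w(0)/\rho-1$. With the transfer function of the sampled kernel replaced by $W$, the approximation in Theorem 1 of Chiu (1990) is

$$\tilde\beta=\beta_0-\tfrac15\beta_0^2\sum_{1\le j<T/2}a(\beta_0j)(E_j-1).\tag{2.1}$$

Since $W(u)<1$ for $u\ne0$, the function $a$ is nonnegative if and only if $W$ is nonincreasing on $[0,\infty)$. This is the condition for the filters $W(\beta\,\cdot)$ to be ordered in the sense of Kneip (1994).

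**THEOREM 1.** *Suppose that Assumptions 1–3 in Section 4 hold.*

(i) *If $W$ is nonincreasing on $[0,\infty)$, then $\Delta_T=O(T^{-K})$ for every $K$.*

(ii) *Otherwise there is an integer $d$, depending only on $w$, such that $\liminf T^{d/5}\Delta_T^*>0$.*

The exponent is governed by a sequence of matrices. For $s$ near zero let

$$L(s)=s+\int_0^\infty[a(u)s-\log\{1+a(u)s\}]\,du,\qquad g(s)=\frac{L(s)+4sL'(s)}{L'(s)^{2/5}}.$$

As $g(0)=0$ and $g'(0)=5$, we can define a function $\Theta$ and numbers $\gamma_p$ by

$$\Theta\{g(s)\}=L'(s)^{1/5},\qquad \Theta(z)=1+\sum_{p\ge2}\gamma_pz^{p-1}.\tag{2.2}$$

Inversion of the series gives

$$\gamma_2=\frac{A_2}{5^2},\qquad \gamma_3=-\frac{A_3+\frac9{10}A_2^2}{5^3},\qquad \gamma_4=\frac{A_4+\frac{34}{15}A_2A_3+\frac{61}{50}A_2^3}{5^4}.\tag{2.3}$$

Let $H_d$ be the Hankel matrix $(\gamma_{i+j+2})_{0\le i,j\le d}$.

**THEOREM 2.** *Suppose that Assumptions 1–3 hold, and let $d\ge1$.*

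(i) *If $H_{d-1}$ is positive definite, then $\Delta_T=O(T^{-d/5})$. This rate is reached with at most $2d$ distinct weights.*

(ii) *If $H_d$ has a negative eigenvalue, then $\liminf T^{d/5}\Delta^*_T>0$.*

**COROLLARY 1.** *Under the same assumptions, $\Delta_T=O(T^{-1/5})$, and a suitable normal distribution has error $O(T^{-1/10})$. For the approximation* (2.1),

$$\liminf_{T\to\infty}\ T^{1/10}\inf_{c\in\mathbb R,\ \lambda>0}\mathcal D(\hat\beta,\ c+\lambda\tilde\beta)>0.$$

**REMARK 1.** Linearization retains only the term in $A_p$ of each $\gamma_p$. The omitted term $\frac9{10}A_2^2$ in (2.3) always adds skewness toward small bandwidths. This agrees with the excess of small bandwidths that Chiu saw in his simulations.

**REMARK 2.** The weights in the upper bounds may depend on $m$ and on the noise distribution. We do not consider how to estimate them, nor do we determine the exact rate in Theorem 1(i). No Cramér condition is imposed, so the noise may take only two values.

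## 3. Examples.

The Gaussian and logistic kernels fall under Theorem 1(i). So do some kernels of compact support. Let $k$ be an infinitely differentiable, symmetric, unimodal density supported in $[-\frac14,\frac14]$, and take $w(x)$ proportional to $-(k*k)'(x)/x$. Then $w\ge0$, $w(0)>0$, and $W'(u)$ is a negative multiple of $u\hat k(u)^2$.

The transforms of the quartic and Epanechnikov kernels take negative values. Every kernel that satisfies Assumption 3 and is close enough to one of them in $L^1$ therefore falls under Theorem 1(ii). These two kernels themselves are not smooth enough for our proofs.

The first obstruction in Theorem 2 is explicit:

$$5^6\det H_1=A_2A_4-A_3^2+\tfrac7{15}A_2^2A_3+\tfrac{41}{100}A_2^4.\tag{3.1}$$

When this is negative, arbitrarily many distinct weights give no better rate than two. The next result shows that this case occurs, as does every later obstruction.

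**THEOREM 3.** *For every integer $d\ge1$ there is a kernel, supported in $[-\frac12,\frac12]$ and satisfying Assumption 3, for which $\Delta_T$ and $\Delta_T^*$ are of exact order $T^{-d/5}$ whenever Assumptions 1 and 2 hold.*

These kernels also satisfy the kernel assumption of Chiu (1990). Thus $T^{-1/5}$ is the best rate that holds for all smooth kernels in his setting, and the integer in Theorem 1(ii) cannot be bounded independently of $w$.

## 4. Assumptions and proofs.

**ASSUMPTION 1.** The $\varepsilon(t)$ are independent with a common distribution, which has mean zero, variance $\sigma^2>0$ and finite moments of all orders.

**ASSUMPTION 2.** The function $m$ is not constant, and its periodic extension has a Lipschitz continuous derivative.

**ASSUMPTION 3.** The kernel is an infinitely differentiable symmetric probability density with $w(0)>0$. It and all its derivatives decrease faster than every power of $1/|x|$.

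We take $\sigma=1$ without loss of generality. Put

$$n=1/\beta_0\asymp T^{1/5},\qquad M=T/n\asymp n^4,\qquad \theta=n\beta,\qquad \hat\theta=n\hat\beta.$$

A quantity is called *negligible* if it is $O(n^{-K})$ for every $K$. All estimates are uniform in $\theta\in[\theta_-,\theta_+]$.

Let $S_\beta$ be the smoothing matrix and $B=\rho^{-1}\beta(\partial/\partial\beta)(I-S_\beta)^2$. We study

$$Z(\theta)=-\rho^{-1}\beta\hat R_T'(\beta)=\frac{2w(0)n}{\rho\theta}-Y^\top BY.$$

By Poisson summation, $S_\beta$ has the eigenvalues $\sum_lW\{\beta(j+lT)\}$ for $-T/2<j\le T/2$. Up to negligible terms, the symmetric circulant matrix $B=\{b(t-u)\}$ therefore has the eigenvalues $a(\beta j)/2$ and the entries

$$b(t)=(T\beta)^{-1}b_*\{t/(T\beta)\},\qquad |t|\le T/2,\tag{4.1}$$

where $b_*$ is the Schwartz function with Fourier transform $a/2$. In particular, $\max|b(t)|=O(M^{-1})$ and $\sum|b(t)|=O(1)$.

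Let $\mathbf m=\{m(x_t)\}$ and $\ell=B\mathbf m$. Then

$$\max_t|\ell(t)|=O(n^{-2}),\qquad \mathbf m^\top B\mathbf m=n\theta^4+o(n),\qquad \|\ell\|^2=o(n).\tag{4.2}$$

The first relation holds because $b$ is even, $\sum b(t)$ is negligible and $m'$ is Lipschitz. For the others, let $m_j$ be the Fourier coefficients of $m$. Put $m_{j,T}=\sum_lm_{j+lT}$ for $-T/2<j\le T/2$, and $m_{j,T}=0$ otherwise. The Cauchy–Schwarz inequality shows that $\sum j^4|m_{j,T}-m_j|^2\to0$. Up to negligible terms, the two quantities are

$$\tfrac12T\sum|m_{j,T}|^2a(\beta j)\qquad\text{and}\qquad \tfrac14T\sum|m_{j,T}|^2a(\beta j)^2.$$

The function $a(u)/u^4$ is bounded and tends to $2\mu_2^2(2\pi)^4/\rho$ at zero. Dominated convergence gives (4.2).

The operator $\theta\,\partial/\partial\theta$ replaces $a(u)$ by $ua'(u)$. Hence the same estimates hold for all derivatives in $\theta$, with the limit $\theta^4$ differentiated accordingly.

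Write $\kappa_p(\theta)$ for the $p$th cumulant of $Z(\theta)$, and let

$$\Psi(s,\theta)=L(s)/\theta-s\theta^4.$$

**LEMMA 1.** *For each $p\ge1$, $n^{-1}\kappa_p(\theta)$ converges to $\partial_s^p\Psi(0,\theta)$, together with all its derivatives in $\theta$. Every cumulant of every derivative of $Z$ is $O(n)$.*

**PROOF.** Poisson summation gives $2^{p-1}\operatorname{tr}B^p=nA_p/\theta$ up to a negligible term. The case $p=1$ follows from (4.2) and the value of $A_1$.

For $p\ge2$, expand $\kappa_p$ into joint cumulants of $e$ copies of $\varepsilon^\top B\varepsilon$ and $p-e$ copies of $\ell^\top\varepsilon$. Each is a sum over indecomposable partitions [Brillinger (1981), Section 2.3]. A partition with $v$ blocks defines a connected multigraph with $v$ vertices, $e$ edges carrying factors $b$, and $p-e$ half-edges carrying factors $\ell$. Only graphs with all degrees at least 2 contribute. The contribution is a product of noise cumulants times a sum over all assignments of indices to the vertices.

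Choose a spanning tree, and bound each of the other $e-v+1$ edges by $O(M^{-1})$. There are three cases.

If there is no half-edge, the sum is $O(TM^{v-1-e})=O(nM^{v-e})$. Here $v\le e$, with equality only for partitions into pairs. These partitions give the Gaussian value $2^{p-1}(p-1)!\operatorname{tr}B^p$.

If there is one half-edge, then again $v\le e$, and the sum is $O(n\max|\ell|)=o(n)$.

If there are at least two half-edges, retain two and bound the others by $\max|\ell|$. Sum out the vertices off the tree path joining the two. The matrix $\{|b(t-u)|\}$ has bounded operator norm, so the result is $O(\|\ell\|^2)=o(n)$.

Hence $\kappa_p=(-1)^p(p-1)!\,nA_p/\theta+o(n)$. By multilinearity, the same argument applies after differentiation. □

In particular, $n^{-1}EZ(\theta)\to\theta^{-1}-\theta^4$. For large $n$, the function $EZ$ has a unique zero $\theta_n$, and $\theta_n\to1$.

**LEMMA 2.** *The quantities $P(|\hat\theta-\theta_n|\ge n^{-2/5})$ and $P(\hat\theta\le\theta)-P\{Z(\theta)\le0\}$ are negligible.*

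**PROOF.** By Lemma 1, the centered versions of $Z$, $Z'$ and $Z''$ are $O(n^{1/2})$ in every $L^q$. Apply the inequality $\sup|f|\le C\int(|f|+|f'|)$ and Markov's inequality. Outside an event of negligible probability, $Z$ and $Z'$ are uniformly within $n^{11/20}$ of their means. Since $EZ'\le-cn$ on the whole interval, $Z$ is then strictly decreasing and has a zero within $O(n^{-9/20})$ of $\theta_n$. This zero is $\hat\theta$. □

**LEMMA 3.** *Fix $K>0$.*

(i) *For every sufficiently large fixed $k$, uniformly in $|\tau|\le n^{-2/5}$,*

$$Ee^{i\tau Z(\theta)}=\exp\Big\{\sum_{p=1}^k\kappa_p(\theta)(i\tau)^p/p!\Big\}+O(n^{-K}).$$

(ii) *$Ee^{i\tau Z(\theta)}$ is negligible, uniformly in $n^{-2/5}\le|\tau|\le n^K$.*

**PROOF.** Let $D=\lceil Mn^{1/20}\rceil$. In $\varepsilon^\top B\varepsilon$, delete the entries at circular distance greater than $D$ from the diagonal. By (4.1), the change is negligible in every $L^q$.

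(i) Divide the circle into arcs of length between $D$ and $2D$. Let $\xi_i$ be the centered sum, over $t$ in the $i$th arc, of

$$2\ell(t)\varepsilon(t)+\sum_{|u|\le D}b(u)\varepsilon(t)\varepsilon(t+u).$$

By Whittle (1960), the $L^q$ norm of a centered linear or quadratic form in the errors is at most a constant times the Euclidean norm of its coefficients. Thus $\|\xi_i\|_q=O(n^{1/40})$, and truncating $\xi_i$ at $\pm n^{1/20}$ has a negligible effect in every $L^q$.

The truncated variables have a dependency graph of degree at most 4. For a sum of $N$ such variables, each bounded by $A$, the $p$th cumulant is at most $2^{p-1}p^{p-2}N5^{p-1}A^p$ in modulus [Féray, Méliot and Nikeghbali (2016), Chapter 9]. Here this is at most $p!\,n(Cn^{1/20})^p$. The cumulant series therefore converges for $|\tau|\le n^{-2/5}$, and its tail after $k$ terms is $O(n^{1-7(k+1)/20})$. The first $k$ cumulants were changed only negligibly, so (i) follows.

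(ii) Put $v=n^{-9/10}\tau^{-2}$, so that $n^{-2K-1}\le v\le n^{-1/10}$. We first find disjoint sets $I,J$, within one arc of length $D$, such that

$$V(I,J)=\sum_{t\in I,\,u\in J}b(t-u)^2\asymp v.$$

By (4.1), there are disjoint intervals within an arc of length $O(M)$ for which $V\ge c>0$. Split one of the two sets and keep the part with the larger contribution. This reduces $V$ by a factor of at most 2, and it can be repeated until both sets are singletons. If $v\ge\max_{t\ne0}b(t)^2$, some stage has $v\le V\le2v$.

Otherwise, take the largest $t\in[1,T/2]$ with $b(t)^2>v$. Then $t\le D$. The $r$th differences of $b$ are $O(M^{-r})$, so

$$|b(t)|\le2^rv^{1/2}+O(M^{-r})=O(v^{1/2})$$

for a large fixed $r$. In this case we take $I=\{0\}$ and $J=\{t\}$.

Place $N\asymp n^{19/20}$ translates of $(I,J)$ on the circle, more than $D$ apart. We use the symmetrization argument of Götze (1979). Condition on the errors outside these sets, and apply the Cauchy–Schwarz inequality once to the errors in the translates of $I$ and once to those in the translates of $J$. The fourth power of the modulus of the characteristic function is then at most $(E\cos\Xi)^N$, where

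$$\Xi=2\tau\sum_{t\in I,\,u\in J}b(t-u)\tilde\varepsilon(t)\tilde\varepsilon(u)$$

and $\tilde\varepsilon$ is the difference of two independent copies of $\varepsilon$. We have $E\Xi^2\asymp n^{-9/10}$ and $E\Xi^4=O(n^{-9/5})$. The bound is therefore at most $\exp(-cn^{1/20})$. □

We shall use the saddlepoint method in the following form. Let $f_n(v,z)$ and $q_n(v,z)$ be analytic on a fixed neighborhood of $0\in\mathbb C^2$, and let them converge uniformly to $f$ and $q$. Suppose that $f_n(0,0)=\partial_vf_n(0,0)=0$, that $\partial_v^2f(0,0)<0$, and that $q(0,0)>0$. For each small $\delta>0$ there is a disc about $z=0$ on which

$$\int_{-\delta}^{\delta}e^{nf_n(v,z)}q_n(v,z)\,dv=n^{-1/2}e^{nf_n^*(z)}q_n^*(z).\tag{4.3}$$

Here $f_n^*(z)$ is the value of $f_n(\cdot,z)$ at its critical point near zero. The $q_n^*$ are analytic and converge uniformly to a zero-free function that is positive at zero. To obtain (4.3), translate the path through the critical point, which is $O(|z|)$, and rescale by $n^{1/2}$. The two connecting segments contribute exponentially less. Note also that the Taylor coefficients of $f_n^*$ up to order $k$ depend only on those of $f_n$ up to total degree $k$.

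**LEMMA 4.** *Fix $K$ and $k$. There are random variables $X_n$ with the following properties.*

(i) $\mathcal D\{n(\hat\theta-\theta_n),X_n\}=O(n^{-K})$.

(ii) *The functions $\Lambda_n(z)=n^{-1}\log Ee^{zX_n}$ are analytic and uniformly bounded on a fixed disc about zero. Moreover, $\Lambda_n'(0)=O(n^{-1})$ and*

$$\gamma_{p,n}:=\Lambda_n^{(p)}(0)/(p-1)!\to\gamma_p,\qquad 2\le p\le k.$$

(iii) *For each $\tau_0>0$, $\sup_{|\tau|\ge\tau_0}|Ee^{i\tau X_n}|$ is exponentially small in $n$.*

**PROOF.** We may increase $k$. Let $\Psi_n(s,v)$ be the Taylor polynomial at the origin, of total degree $k$, of

$$n^{-1}\sum_{p=1}^k\kappa_p(\theta_n+v)s^p/p!.$$

It has real coefficients, is divisible by $s$ and has no linear term. By Lemma 1, it converges to the Taylor polynomial of $\Psi(s,1+v)$, whose quadratic part is $A_2s^2/2-5sv$. In particular, $\operatorname{Re}\Psi_n(i\tau,v)\le-c\tau^2$ for real $\tau,v\in[-\delta,\delta]$ if $\delta$ is small.

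Let $\phi$ be the characteristic function of $Z=Z(\theta_n+v)$. The usual bound for the sine integral gives

$$\Big|P(Z\le0)-\frac12+\frac1\pi\int_0^R\operatorname{Im}\phi(\tau)\frac{d\tau}\tau\Big|\le C\{R^{-1/2}+P(|Z|\le R^{-1/2})\}.$$

By Esseen's concentration inequality [Petrov (1975)], the last probability is at most $CR^{-1/2}\int_{|\tau|\le R^{1/2}}|\phi|$. Take $R=n^{2K}$. By Lemma 3(ii), the right-hand side is $O(n^{-K})$.

For $|\tau|,|v|\le n^{-2/5}$ and large $k$, Lemmas 1 and 3 give $\phi(\tau)=e^{n\Psi_n(i\tau,v)}+O(n^{-K-1})$. Both functions are also $1+O(n|\tau|)$, which takes care of the range $\tau<n^{-K-1}$. With Lemma 2 we obtain, for $|v|\le n^{-2/5}$,

$$P(\hat\theta\le\theta_n+v)=G_n(v)+O(n^{-K}),\qquad G_n(v)=\frac12-\frac1\pi\int_0^\delta\operatorname{Im}e^{n\Psi_n(i\tau,v)}\frac{d\tau}\tau.\tag{4.4}$$

Put $q_n=-s^{-1}\partial_v\Psi_n$, so that $q_n(0,0)\to5$. By (4.3),

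$$2\pi G_n'(v)=n\int_{-\delta}^\delta e^{n\Psi_n(i\tau,v)}q_n(i\tau,v)\,d\tau=n^{1/2}e^{-nI_n(v)}q_n^*(v),$$

where $-I_n(v)$ is the critical value of $\Psi_n(\cdot,v)$. The function $I_n$ is real for real $v$, with $I_n(0)=I_n'(0)=0$ and $I_n''(0)\to25/A_2$. On a small fixed interval $[-\delta_1,\delta_1]$ we therefore have $G_n'>0$ and $I_n(v)\ge cv^2$.

Let $X_n/n$ have a density proportional to $G_n'$ on this interval. The integral of $G_n'$ over $|v|\le n^{-2/5}$ is $1+O(n^{-K})$, by (4.4) and Lemma 2. Its integral over the rest of the interval is negligible. This proves (i).

Apply (4.3) again, with the phase $zv-I_n(v)$. It shows that $\Lambda_n(z)$ equals the critical value of this phase plus an analytic term that is $O(n^{-1})$. To find the limiting Taylor coefficients up to order $k$, we may replace $\Psi_n(s,v)$ by $\Psi(s,1+v)$. With $\theta=1+v$, the two critical point equations become

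$$L'(s)=\theta^5,\qquad z=L(s)\theta^{-2}+4s\theta^3=g(s).$$

The derivative of the critical value with respect to $z$ is $v=\Theta(z)-1$. This proves (ii).

For (iii), move the path of integration by $ih\operatorname{sgn}\tau$, with $h>0$ small and fixed. We have $\operatorname{Re}I_n(v+ih')\ge I_n(v)-Ch^2$ for $|h'|\le h$. Apart from a factor $O(n^{1/2})$, the horizontal segment contributes at most $e^{-n(\tau_0h-Ch^2)}$, and the vertical segments at most $e^{-n(c\delta_1^2-Ch^2)}$. □

We recall a fact about quadrature [Akhiezer (1965), Chapter 1]. If $(c_{i+j+2})_{0\le i,j<r}$ is positive definite, then there are distinct nonzero real numbers $b_i$ and positive numbers $\omega_i$ such that

$$c_p=\sum_{i=1}^r\omega_ib_i^p,\qquad 2\le p\le2r.\tag{4.5}$$

The nodes may be the zeros of any quasi-orthogonal polynomial of degree $r$. Zero can be avoided because consecutive orthogonal polynomials have no common zero.

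**PROOF OF THEOREM 2(i).** Extend $\gamma_2,\dots,\gamma_{2d+1}$ to a sequence whose Hankel matrix of size $2d$ is positive definite, by taking the new entries of even index large. Then (4.5) gives $\gamma_p=\sum_{i=1}^{2d}\omega_ib_i^p$ for $2\le p\le2d+1$.

Apply Lemma 4 with $K=d+1$ and $k=2d+2$. Put $N_i=\lfloor n\omega_i\rfloor$, and consider the equations

$$\sum_{i=1}^{2d}(N_i/n)\,b_{i,n}^p=\gamma_{p,n},\qquad 2\le p\le2d+1.$$

The limiting Jacobian $(p\omega_ib_i^{p-1})$ is nonsingular by Vandermonde's formula. The implicit function theorem gives solutions $b_{i,n}\to b_i$.

Form a sum of independent exponential variables in which the weight $b_{i,n}$ is used $N_i$ times, and shift it to have mean $EX_n$. Its first $2d+1$ cumulants equal those of $X_n$. For small $\tau_0$, the two characteristic functions therefore differ by at most $Cn|\tau|^{2d+2}e^{-cn\tau^2}$ on $|\tau|\le\tau_0$. Both are exponentially small elsewhere, and the sum has a uniformly bounded density. Esseen's smoothing inequality [Petrov (1975)], with cutoff $n^d$, bounds the distance by

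$$C\int n|\tau|^{2d+1}e^{-cn\tau^2}\,d\tau+O(n^{-d})=O(n^{-d}).\qquad\square$$

Closeness of distribution functions does not imply closeness of cumulants. For the lower bounds we use the following substitute. Let $\phi_n$ be the characteristic function of $U_n=n^{-1/2}X_n$.

**LEMMA 5.** *Let $e>0$, and let $V_n$ be random variables with characteristic functions $\psi_n$. Suppose that $\mathcal D(U_n,V_n)=o(n^{-e})$ along a subsequence. Let the functions $h_n$ have a common compact support and be bounded in $C^2$. Then, along the subsequence,*

$$\int h_n(\tau)\{\log\psi_n(\tau)-\log\phi_n(\tau)\}\,d\tau=o(n^{-e}).$$

**PROOF.** By Lemma 4(ii), $\phi_n(\tau)\to e^{-\gamma_2\tau^2/2}$ on compact sets, with all derivatives. The same lemma and Chernoff's bound show that $P(|U_n|>\log n)$ is negligible. Integration by parts on $[-\log n,\log n]$ gives $\psi_n-\phi_n=O(n^{-e}\log n)$ on compact sets. Hence

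$$\log\psi_n-\log\phi_n=(\psi_n-\phi_n)/\phi_n+o(n^{-e}).$$

Put $f_n(x)=\int e^{i\tau x}h_n(\tau)\phi_n(\tau)^{-1}d\tau$. Two integrations by parts give $|f_n'(x)|\le C/(1+x^2)$. Therefore $|Ef_n(V_n)-Ef_n(U_n)|\le C\,\mathcal D(U_n,V_n)$, which proves the lemma. □

**PROOF OF THEOREM 2(ii).** Define a linear functional on polynomials by $\mathcal L(b^j)=\gamma_{j+2}$. There is a real polynomial $Q$ of degree at most $d$ with $\mathcal L(Q^2)<0$. Apply Lemma 4 with $K=d+1$ and $k=2d+2$. If the assertion fails, there are shifted finite sums $V_n$ of independent gamma variables, with shapes $\alpha_j$ and weights $b_j$, such that $\mathcal D(U_n,V_n)=o(n^{-d})$ along a subsequence.

For $1\le u\le2$, put $z_l=ilu$, where $l=\pm1,\dots,\pm(d+1)$. Expand in partial fractions:

$$R(b):=\frac{n^{-d}Q(n^{1/2}b)^2}{\prod_{l=1}^{d+1}(1+l^2u^2b^2)}=\sum_lC_l(u)\frac{z_l}{1-bz_l}.$$

The numerator has bounded coefficients, so the $C_l$ and their derivatives are bounded uniformly in $n$. Since $R(b)=O(b^{-2})$ at infinity, $\sum_lC_l=0$.

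For imaginary $z$, write $\mathcal K_V(z)=(d/dz)\log Ee^{zV}$. Then

$$\mathcal K_{V_n}(z)=EV_n+\sum_j\alpha_jb_j^2\frac z{1-b_jz},$$

and so

$$\sum_lC_l\mathcal K_{V_n}(z_l)=\sum_j\alpha_jb_j^2R(b_j)\ge0.\tag{4.6}$$

On the other hand, Lemma 4(ii) gives, for bounded $z$,

$$\mathcal K_{U_n}(z)=EU_n+\sum_{j=0}^{2d}\gamma_{j+2,n}\,n^{-j/2}z^{j+1}+O(n^{-d-1/2}).$$

The number $n^{-j/2}\sum_lC_lz_l^{j+1}$ is the coefficient of $b^j$ in the Taylor series of $R(n^{-1/2}b)$. It equals $n^{-d}$ times the corresponding coefficient of $Q^2$, plus $O(n^{-d-1})$. Thus, uniformly in $u$,

$$\sum_lC_l\mathcal K_{U_n}(z_l)=n^{-d}\{\mathcal L(Q^2)+o(1)\}.\tag{4.7}$$

Subtract (4.7) from (4.6), and integrate against a fixed smooth probability density supported in $(1,2)$. The result is at least $cn^{-d}$ for some $c>0$. After one integration by parts it has the form considered in Lemma 5, so it is also $o(n^{-d})$. This is a contradiction. □

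**PROOF OF COROLLARY 1.** Since $H_0=\gamma_2>0$, the first assertion follows from Theorem 2(i). The same smoothing argument, with two cumulants matched, gives the bound for the normal distribution.

If the last assertion fails, Lemma 5 applies with $e=\frac12$ to variables

$$V_n=c_n-\tfrac15\lambda_nn^{-1/2}\sum_{1\le j<T/2}a(j/n)(E_j-1).$$

Convergence of types gives $\lambda_n\to1$. On compact sets, both $\log\phi_n$ and $\log\psi_n$ are cubic polynomials plus $O(n^{-1})$. By (2.3), the third cumulant of $V_n$ exceeds that of $U_n$ by $n^{-1/2}\{9A_2^2/625+o(1)\}$. A smooth $h$ of compact support with $\int\tau h=\int\tau^2h=0$ and $\int\tau^3h=1$ now contradicts Lemma 5. □

Theorem 1 follows from Theorem 2 and the next lemma, which is proved in the Appendix.

**LEMMA 6.** *If $a\ge0$, then every $H_d$ is positive definite. If $a$ takes a negative value, then some $H_d$ has a negative eigenvalue.*

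**PROOF OF THEOREM 3.** By (2.2), $\gamma_p$ equals $(-1/5)^pA_p$ plus a polynomial in $A_2,\dots,A_{p-1}$. Replacing each $A_p$ by $\lambda^{p-1}A_p$, with $\lambda>0$, replaces $\Theta(z)$ by $\Theta(\lambda z)$ and preserves the signature of each $H_d$. A change of scale in $w$ has exactly this effect.

Call a vector $(A_2,\dots,A_{2d+2})$ *of type $d$* if $(A_{i+j+2})_{0\le i,j\le d}$ and $H_{d-1}$ are positive definite and $\det H_d<0$. This is an open condition. By Theorem 2, it suffices to find a kernel whose vector is of type $d$.

We first show that such vectors exist. By (3.1), $(1,-1,1.01)$ is of type 1. Given a vector of type $d$, increase $A_{2d+2}$ until $\det H_d=0$. Let $(v_0,\dots,v_d)$ be the null vector of $H_d$ with $v_d=1$. Choose $A_{2d+3}$ so that $r=\sum_iv_i\gamma_{i+d+3}\ne0$. Then choose $A_{2d+4}$ so large that the enlarged Hankel matrix of the $A_p$ is positive definite. Row and column operations give

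$$\det H_{d+1}=-r^2\det H_{d-1}<0.$$

A further small increase of $A_{2d+2}$ produces a vector of type $d+1$.

Now fix a vector of type $d$. By (4.5), there is a step function $a_*$ with $\int a_*^p=A_p$ for $2\le p\le2d+2$. Let $w_0$ be the standard normal density, with transform $W_0$ and $\rho_0=\int w_0^2$. The derivatives of real Schwartz functions with compactly supported Fourier transforms are dense in $L^2\cap L^{2d+2}$. We can therefore choose such a function $\chi$ for which the numbers $A_p^\chi=\int(-4\chi'/\rho_0)^p$ form a vector of type $d$.

Define $W$, with the normalization $W(0)=1$, by

$$W(u)\ \propto\ W_0(u)+u_0^{-1}\big[\chi\{\lambda(u-u_0)\}+\chi\{-\lambda(u+u_0)\}\big].$$

For fixed $\lambda$, the corresponding perturbation of $w_0$ is real, even and uniformly $O(u_0^{-1})$, and it is supported in a fixed compact set. Hence $w$ is a positive density for large $u_0$. As $u_0\to\infty$,

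$$A_p(w)\to A_p(w_0)+\lambda^{p-1}A_p^\chi.$$

Take $\lambda$ large and then $u_0$ large. By scale invariance and openness, $w$ is of type $d$. Finally, multiply $w$ by a wide, smooth, even cutoff and renormalize. This changes $w$ arbitrarily little in the Schwartz topology, so the type is preserved. A change of scale brings the support into $[-\frac12,\frac12]$. □

## APPENDIX

**Proof of Lemma 6.** Let $\mathbb H$ be the upper half-plane. For $s\in\mathbb H$ put

$$y=L'(s)=1+\int_0^\infty\frac{a^2s}{1+as}\,du,\qquad P=\frac{L(s)}s=\int_0^1L'(vs)\,dv.$$

Both functions map $\mathbb H$ into $\mathbb H$. Thus $g(s)=s(4y+P)y^{-2/5}$ is analytic in $\mathbb H$ and has the continuous argument

$$U(s)=\arg s+\arg(4y+P)-\tfrac25\arg y.$$

Since $y-P=sP'$, the Schwarz–Pick inequality gives

$$|y-P|\sin(\arg s)\le\operatorname{Im}P.\tag{A.1}$$

We use the theorems of Hamburger and Nevanlinna [Akhiezer (1965), Chapters 2 and 3]. As $\Theta$ is analytic at zero with real coefficients, the following three statements are equivalent: all $H_d$ are nonnegative definite; $\Theta$ extends to an analytic map of $\mathbb H$ into $\mathbb H$; and

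$$\Theta(z)=1+\int\frac z{1-bz}\,\nu(db)\tag{A.2}$$

for a finite positive measure $\nu$ of compact support. If that support is infinite, all $H_d$ are positive definite.

*The case $a\ge0$.* We show that $g$ maps a subdomain of $\mathbb H$ conformally onto $\mathbb H$. Write

$$\eta=\pi-\arg s,\qquad S=\sin\eta,\qquad c=\cos\eta,\qquad \varphi=\tfrac15\arg y,$$

and define

$$F_1=\frac{\operatorname{Im}y}S,\qquad F_2=\frac{\operatorname{Im}(e^{i\eta}y)}S,\qquad X=\operatorname{Re}\{e^{-i\eta}(P-y)\},\qquad N=\frac{\operatorname{Im}P}S-X.$$

By (A.1), $N\ge0$.

*Step 1. Two linear inequalities.* We claim that $F_1,F_2\ge0$ and

$$2X\le F_1+\tfrac23F_2,\tag{A.3}$$

$$2X\le F_1+S^2F_2+\tfrac12N\qquad\text{if }\eta\le\arcsin\tfrac13.\tag{A.4}$$

For fixed $\eta$, the four quantities are real-linear in $(y,P)$. The pair $(y,P)$ equals $(1,1)$ plus the integral, against the nonnegative measure $a(u)\,du$, of the pairs

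$$\Big(\frac\zeta{1+\zeta},\ 1-\frac{\log(1+\zeta)}\zeta\Big),\qquad \zeta=a(u)s=-re^{-i\eta}.$$

At $(1,1)$ we have $F_2=1$ and $F_1=X=N=0$. It therefore suffices to check the displayed pairs, for $r>0$.

Put $q=|1+\zeta|^2=1-2rc+r^2$ and $h(q)=q\log q-q+1$. Direct calculation gives

$$F_1=\frac rq,\qquad F_2=\frac{r^2}q,\qquad rq(F_1-2X)=2r^2-h(q),$$

$$rN=\arg(1+\zeta)\cot\eta+\frac{r(r-c)}q.$$

The last expression vanishes at $r=0$ and has the derivative $2rS^2/q^2$. So $N\ge0$ for these pairs too.

The function $h(v^2)-2(v-1)^2$ vanishes at $v=1$ and has the derivative $4h(v)\ge0$. Also $4h(v)\le2(v-1)^2$ for $v\ge1$. Since $|q^{1/2}-1|\le r$, it follows that

$$h(q)\le2r^2\quad(q\le1),\qquad h(q)\le2r^2+\tfrac23r^3\quad(q>1).$$

This proves (A.3), and it proves (A.4) when $q\le1$.

Suppose that $q>1$ and $\eta\le\arcsin\frac13<0.34$. Then $r>2c$, $q\le r^2$ and $\arg(1+\zeta)>\pi-2\eta$. Consequently,

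$$r(F_1-2X)\ge2-2\log r,\qquad rF_2\ge r,\qquad \tfrac12rN\ge\tfrac12(\pi-2\eta)c/S\ge1/S.$$

Minimizing first over $r$ and then over $S$, we find

$$2-2\log r+S^2r+1/S\ \ge\ 4-2\log2+4\log S+1/S\ \ge\ 8-10\log2>0.$$

This completes the proof of (A.4).

*Step 2. A bound for the argument of $y$.* Suppose that $\eta<\pi/2$, $2X\le5|y|$ and $\operatorname{Im}g(s)>0$. The imaginary part of $e^{-i\eta}(P-y)$ is $(SN-\operatorname{Im}y)/c$. Writing $4y+P=5y+(P-y)$, we see that $\operatorname{Im}g(s)>0$ means

$$5|y|\sin(3\varphi-\eta)-X\sin2\varphi+c^{-1}(SN-|y|\sin5\varphi)\cos2\varphi<0.$$

Hence

$$0\le\frac{SN}{|y|}<\sin5\varphi+\frac{5c}{\cos2\varphi}\Big\{\frac12\sin2\varphi-\sin(3\varphi-\eta)\Big\}.\tag{A.5}$$

If $\varphi\ge\eta$, then $2\varphi\le3\varphi-\eta\le\pi-2\varphi$ and $c\ge\cos\varphi$. The right-hand side of (A.5) is then at most

$$\sin5\varphi-\tfrac52\cos\varphi\tan2\varphi\le\sin5\varphi-5\sin\varphi\le0,$$

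which is impossible. Thus $\varphi<\eta$.

*Step 3. If $2X=5|y|$, then $\operatorname{Im}g(s)\le0$.* We have $F_1,F_2\le|y|/S$ and $F_1+F_2\le|y|/\sin(\eta/2)$. So (A.3) gives $S\le\frac13$ and $\sin(\eta/2)\le\frac15$. Together these imply $\eta\le\arcsin\frac13$.

Suppose that $\operatorname{Im}g(s)>0$. By Step 2, $\delta=\eta-\varphi$ is positive, and (A.5) becomes

$$\begin{aligned}\frac{SN}{|y|}&<\sin5\varphi-\tfrac52c\,(2\cos\delta-1)\tan2\varphi+5c\sin\delta\\&\le\sin5\varphi-5\varphi+\tfrac{15}2\eta^3+5\delta.\end{aligned}$$

Multiplying (A.4) by $S/|y|$ gives

$$5\eta-\tfrac56\eta^3\le5S\le\sin5\varphi+6\eta^3+\frac{SN}{2|y|}.$$

The last two displays imply

$$\tfrac52\delta+\tfrac32(5\varphi-\sin5\varphi)<11\eta^3.$$

However, $8\eta^2<1$, and $5\varphi<1.7$ gives $5\varphi-\sin5\varphi\ge17\varphi^3$. With $p=\varphi/\eta\in(0,1)$, the left-hand side is therefore at least

$$\{20(1-p)+25p^3\}\eta^3\ge13\eta^3.$$

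This contradiction proves the claim.

*Step 4. Inversion of $g$.* Let $\Omega$ be the component of $\{s\in\mathbb H:\operatorname{Im}g(s)>0\}$ that contains a small half-disc about zero. As $s\to0$, we have $X\to0$ and $y\to1$. By Step 3 and connectedness, $2X<5|y|$ throughout $\Omega$. Continuity also gives $0<U<\pi$ on $\Omega$. It follows that

$$U(s)>\pi-3\eta,\qquad s\in\Omega.\tag{A.6}$$

Indeed, this is a consequence of Step 2 when $\eta<\pi/2$, and it is trivial otherwise.

In a sector $\eta\ge\eta_0>0$, the function $y$ is bounded. The argument of $4y+P-5$ lies in $[0,\pi-\eta]$, so $|4y+P|\ge5\sin(\eta/2)$. Hence $|g(s)|\ge c_0|s|$ in the sector, for some $c_0>0$.

Suppose that $s_j\in\Omega$ and that $g(s_j)$ converges to a point of $\mathbb H$. By (A.6), the $s_j$ lie in such a sector, and so they are bounded. They cannot accumulate on $[0,\infty)$, where $g$ is analytic and real. All their limit points therefore belong to $\Omega$. Thus $g:\Omega\to\mathbb H$ is proper, and it takes every value the same finite number of times.

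By (A.6), the preimages of a small positive multiple of $i$ lie in the sector $\eta>\pi/6$, and hence near zero. There $g$ is univalent. So $g:\Omega\to\mathbb H$ is a conformal bijection.

Formula (2.2) now extends $\Theta$ to $\mathbb H$, with $0<\arg\Theta<\pi/5$. Hence (A.2) holds. If $\nu$ had finite support, $\Theta$ would have a real pole or be linear and nonconstant. In either case its argument would come arbitrarily close to $\pi$. The support is therefore infinite, and every $H_d$ is positive definite.

*The case $\min a<0$.* Suppose that all $H_d$ are nonnegative definite, so that (A.2) holds. Put $s_+=-1/\min a$. On $(0,s_+)$ we have $y'>0$ and $y\ge P\ge1$, so

$$g'(s)=y^{-7/5}\{5y^2+\tfrac25sy'(6y-P)\}>0.$$

The function $1+s_+a(u)$ vanishes to at least second order at a minimum point of $a$. Hence $y\to\infty$ as $s\uparrow s_+$, and also $g\ge4sy^{3/5}\to\infty$. It follows that $\Theta$ has a real analytic continuation along $(0,\infty)$, which tends to infinity.

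By Stieltjes inversion, $\nu$ has no mass on $(0,\infty)$. For $b\le0$ and $z=|z|e^{i\omega}\in\mathbb H$,

$$\operatorname{Re}\frac{e^{-i\omega/2}z}{1-bz}\ge\frac{|z|\cos(\omega/2)}{1-b|z|}.$$

Therefore

$$|\Theta(z)|\ge\Theta(|z|)\cos(\tfrac12\arg z),\qquad z\in\mathbb H.\tag{A.7}$$

We next show that $g$ maps the ray $\arg s=2\pi/5$ into $\mathbb H$. Put $\alpha=\pi-\arg P$ and $\alpha'=\pi-\arg y$. On the ray,

$$U=\arg(4y+P)+\tfrac25\alpha'>0.$$

Since $\arg(4y+P)$ lies between $\arg y$ and $\arg P$, the inequality $U<\pi$ follows once we know that $\alpha>\frac25\alpha'$. This is clear if $\alpha\ge2\pi/5$. Otherwise (A.1) gives

$$|y/P-1|\le\frac{\sin\alpha}{\sin(2\pi/5)}\le\sin(5\alpha/4),$$

because $\sin\alpha/\sin(5\alpha/4)$ increases on $(0,2\pi/5]$. So $\alpha'\le9\alpha/4<5\alpha/2$, as required.

By analytic continuation, $\Theta\{g(s)\}=y^{1/5}$ on the whole ray. As $s\to\infty$ along it, both $y$ and $P$ tend to $1+A_1=2w(0)/\rho>0$. Thus $g(s)\to\infty$ with argument tending to $2\pi/5$, while $\Theta\{g(s)\}$ stays bounded. This contradicts (A.7). □
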